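# Weighted Matching Games: Fast Algorithms for the Least Core and the Nucleolus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weighted matching game the players are the nodes of an edge-weighted graph, and a coalition is worth the weight of a heaviest matching among its members. Let the graph have $n$ nodes and at most $m$ edges, where $m\ge n$. We show that for integer weights bounded by $W$ the nucleolus can be computed exactly with $(n+\log W)\,m^{1+o(1)}$ arithmetic operations, whether or not the core is empty. The result rests on a combinatorial algorithm that describes the least core, for arbitrary rational weights, with $O(n\log n\,(m+n\log n))$ operations. For arbitrary rational weights we also obtain the nucleolus with $O(n^2\log n\,(m+n\log n))$ operations.

*Mathematics Subject Classification.* 90C27, 91A12.
*Key words and phrases.* Matching game, least core, nucleolus, scaling, minimum balancing.

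## 1. Introduction

A *cooperative game* $(N,v)$ consists of a finite set $N$ of *players* and a *value* $v(S)$ for each *coalition* $S\subseteq N$, with $v(\emptyset)=0$. Write $v^*:=v(N)$ and $x(S):=\sum_{i\in S}x_i$. An *allocation* is a vector $x\in\mathbb R^N$ with $x(N)=v^*$. The *excess*
$$e(S,x):=x(S)-v(S)$$
measures how well $x$ treats $S$. The allocations without negative excesses form the *core*.

The core may be empty, but the linear program
$$(P_1)\qquad \max\{\epsilon \mid x(N)=v^*,\ \ e(S,x)\ge\epsilon\ \ (\emptyset\ne S\subsetneq N)\}$$
always has an optimum $\epsilon_1$. Its optimal allocations form the *least core*. The *nucleolus* (Schmeidler [1969]) is the unique allocation whose excesses, sorted nondecreasingly, are lexicographically largest. It lies in the least core. It can be obtained from a sequence of at most $|N|$ linear programs starting with $(P_1)$, but each of these has exponentially many constraints.

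We consider *matching games*, defined in Section 2. For unit weights, Kern and Paulusma [2003] derived a compact description of the least core from the Gallai–Edmonds decomposition, and concluded that the nucleolus is computable in polynomial time. Könemann, Pashkovich and Toth [2020] extended both results to arbitrary weights. Their description starts from a relative interior point of the least core, found by the ellipsoid method, and they asked for a combinatorial algorithm. Algorithms with running time $O(n^4)$ have been published for three special cases: bipartite graphs (Solymosi and Raghavan [1994]), games with non-empty core (Biró, Kern and Paulusma [2012]) and unit weights (Hardwick [2017]). See Benedek *et al.* [2023] for a survey.

We prove the following for all matching games with $n\ge3$ players, at most $m$ edges ($m\ge n$) and positive rational weights.

- The value $\epsilon_1$, a least core allocation and a linear description of the least core with $O(m)$ constraints can be computed in time $O(n\log n\,(m+n\log n))$ (Theorem 3.1).
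- If the weights are integers bounded by $W$, the nucleolus can be computed in time $(n+\log W)\,m^{1+o(1)}$ (Corollary 5.1).
- Without this assumption, it can be computed in time $O(n^2\log n\,(m+n\log n))$ (Corollary 5.1).

Time means the number of arithmetic operations and comparisons, performed on rationals of polynomial size. All three algorithms are deterministic. The first and third are combinatorial and strongly polynomial. The second calls the flow algorithm of van den Brand *et al.* [2023].

For $W\le2^{O(n)}$, and in particular in the setting of Kern and Paulusma, the second bound is $nm^{1+o(1)}$. This is at most $n^{3+o(1)}$, and it is $n^{2+o(1)}$ on sparse graphs. For comparison, the algorithm of Gabow [2018] takes time $O(n(m+n\log n))$ just to compute $v^*$. We leave open whether $nm^{1+o(1)}$ can be reached independently of the weights.

Propositions 3.1 and 4.1 are variants of the structure theorems of Kern and Paulusma and of Könemann, Pashkovich and Toth. We prove them in the form we need. There are two new ingredients. Section 3 finds the structure by $O(n\log n)$ shortest path searches. Sections 4 and 5 replace the remaining linear programs by two balancing problems and one parametric flow problem. Standard techniques are credited where they are used.

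## 2. Matching Games

Let $G=(V,E)$ be a simple graph with $n\ge3$ nodes, $E\neq\emptyset$ and positive rational edge weights $w$. Let $m\ge\max\{n,|E|\}$ and let $W$ be the largest weight. The *matching game* has player set $V$, and $v(S)$ is the largest weight of a matching in $E(S)$, the set of edges inside $S$. We abbreviate $x(e):=x_i+x_j$ for $e=\{i,j\}$, and $x(M):=x(V(M))$, where $V(M)$ is the set of nodes covered by the matching $M$. We take $v^*$ as known, using Gabow's algorithm.

**Example.** Let $G$ be the disjoint union of a triangle with edge weights 3, a triangle with edge weights 6 and a 5-cycle with edge weights 2. Then $v^*=13$ and $\epsilon_1=-\frac{11}3$. The least core allocations equal 1 on the 5-cycle and take constant values $\alpha,\beta$ on the two triangles, where $\alpha+\beta=\frac83$ and $0\le\alpha\le\frac32$. The nucleolus has $\alpha=1$ and $\beta=\frac53$.

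Define the convex function
$$\psi(x):=\max\{w(M)-x(M)\mid M\text{ a matching, possibly empty}\}.$$

**Lemma 2.1.** *The least core is the set of minimizers of $\psi$ among the non-negative allocations. The minimum is $-\epsilon_1$.*

*Proof:* If $e$ belongs to a maximum weight matching, the excesses of $e$ and $V\setminus e$ add up to at most 0. So the minimum excess of an allocation does not change if we also admit $\emptyset$ and $V$, whose excess is 0. For $x\ge0$ this minimum is $-\psi(x)$.

It remains to show that least core allocations $x$ are non-negative. This is clear if $\epsilon_1=0$. For $\epsilon_1<0$ we use the argument of Kern and Paulusma. Suppose $x_i<0$. Every $S$ with $e(S,x)=\epsilon_1$ differs from $V$. It also contains $i$, since otherwise $e(S\cup i,x)<\epsilon_1$. Moving a small amount uniformly from $V\setminus i$ to $i$ raises all these excesses, a contradiction. ◇

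A *blossom family* $\mathcal L$ arises from the singletons of $V$ by repeating the following operation. Take an odd number $k\ge3$ of maximal members $B_1,\dots,B_k$, together with edges joining $B_j$ to $B_{j+1}$ (indices modulo $k$), and add $B=\bigcup B_j$. The sets $B_j$ are the *children* of $B$, and the chosen edges form its *defining cycle*. Members of $\mathcal L$ are *blossoms*, and singletons are *trivial*.

For $i\in B\in\mathcal L$ we define a perfect matching $M_{B,i}$ of $B\setminus i$ recursively. Match the children not containing $i$ along the defining cycle, and continue inside all children. Then $M_{B,i}$ consists of edges of defining cycles, and has exactly $(|B'|-1)/2$ edges inside each blossom $B'\subseteq B$. Every edge of the defining cycle of $B$ lies in some $M_{B,i}$.

**Theorem 2.1** (Edmonds [1965], Pulleyblank and Edmonds [1974]). *The convex hull of the matchings of a simple graph consists of all $y\ge0$ that sum to at most 1 at each node and satisfy $y(E(S))\le(|S|-1)/2$ whenever $S$ induces a 2-connected factor-critical subgraph.*

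We also need some facts about flows (see Schrijver [2003]). Let $D=(U,A)$ be a strongly connected digraph with arc lengths $\ell$. A *potential* $\pi\in\mathbb R^U$ gives the arc $a=(p,q)$ the *slack*
$$\ell^\pi(a):=\ell(a)+\pi(p)-\pi(q).$$
We identify potentials that differ by a constant. Cycles in $D$ are directed, so the total slack of a cycle does not depend on $\pi$.

Let $c\in\mathbb Z^U$ with $c(U)=0$. A *$c$-flow* is a vector $f\in\mathbb R^A_+$ with net inflow $c_p$ at each node $p$. It satisfies
$$\ell\cdot f=\ell^\pi\cdot f+c\cdot\pi. \tag{2.1}$$
If there is no negative cycle, then $\min_f\ell\cdot f=\max\{c\cdot\pi\mid\ell^\pi\ge0\}$. A feasible pair $f,\pi$ is optimal exactly when $\ell^\pi$ vanishes on the support of $f$. If the positive entries of $c$ sum to $n$, some optimal flow is a sum of $n$ paths. If moreover $\ell\ge0$, the successive shortest path method finds an optimal pair with $n$ runs of Dijkstra's algorithm. With $O(n)$ nodes and $O(m)$ arcs, one run takes time $O(m+n\log n)$.

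Call $\pi$ *balanced* if every arc $a$ lies on a cycle all of whose slacks are at most $\ell^\pi(a)$.

**Theorem 2.2** (Schneider and Schneider [1991]; time bound by Young, Tarjan and Orlin [1991]). *Every strongly connected digraph has a balanced potential, and one can be found in time $O(|U||A|+|U|^2\log|U|)$.*

The cited algorithm makes the least slack entering each proper non-empty node set equal to the least slack leaving it. To obtain our form, apply this to the set reachable from the head of $a$ by arcs of slack at most $\ell^\pi(a)$. That set must contain the tail of $a$.

**Theorem 2.3** (van den Brand *et al.* [2023]). *A minimum cost flow problem with $m$ arcs, whose demands, capacities and costs are integers polynomially bounded in absolute value, can be solved deterministically in time $m^{1+o(1)}$.*

## 3. The Least Core

We move the constraint $x(V)=v^*$ into the objective, allowing a separate multiplier for each player. For $\eta\in(0,1]^V$, let $X_\eta$ be the set of minimizers of
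$$F_\eta(x):=\psi(x)+\sum_{i\in V}(1-\eta_i)x_i\qquad(x\ge0).$$
The dual problem asks for a heaviest random matching that leaves each $i$ uncovered with probability at least $\eta_i$. We first describe a compact form of optimal solutions.

Given a blossom family $\mathcal L$, let $\mathcal B$ be the set of its maximal members. Let $E^+$ be the set of edges between different members of $\mathcal B$. Form a multigraph $H$ on the node set $\mathcal B$ from $E^+$ and one *half-edge* $h_i$ for each $i\in V$. The only end of $h_i$ is the member of $\mathcal B$ containing $i$. Edges and half-edges of $H$ are called *links*. For a non-negative vector $y$ on the links, $H_y$ is the spanning subgraph formed by the links with positive value.

A *certificate* for $\eta$ consists of a blossom family $\mathcal L$ and non-negative vectors $x$ on $V$, $z$ on the non-trivial blossoms and $y$ on the links, with the following properties.

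- **(C1)** We have $s(e):=x(e)+\sum_{B\supseteq e}z_B-w(e)\ge0$ for all $e\in E$, with equality on defining cycles.
- **(C2)** Every link $e$ of $H_y$ is *tight*, meaning $s(e)=0$. Here $s(h_i):=x_i$.
- **(C3)** For each $B\in\mathcal B$, the $y$-values of the links at $B$ sum to $1-\eta(B)$.
- **(C4)** Each component of $H_y$ is a tree, a tree with one half-edge, or a tree with one further edge closing an odd cycle.
- **(C5)** Each cycle $C$ of $H_y$ has positive *surplus* $\rho(C):=|C|-1-2y(C)$.

Suppose all this holds, except that some cycles of $H_y$ have surplus 0. Then we *shrink* each such cycle, making it the defining cycle of a new blossom $B$ with $z_B=0$. The links at $B$ have total value $|C|-\eta(B)-2y(C)=1-\eta(B)$, so the result is a certificate.

Given $H_y$, condition (C3) determines $y$. Removing leaves one by one, and then taking alternating sums around the cycles, shows the following.

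> $(*)$ Each of the numbers $y_e$ ($e$ on no cycle), $2y_e$ ($e$ on a cycle) and $2y(C)$ is a sum of terms $\pm(1-\eta(B))$ over distinct $B\in\mathcal B$. The blossoms and signs depend only on $H_y$.

The same formulas solve the equations (C3) for any other vector $\eta'$, provided that in each tree component the two colour classes have the same total of $1-\eta'(B)$.

For each non-trivial $B\in\mathcal B$, fix an edge $e_B$ of its defining cycle. Let $\Gamma$ be the family of affine functions
$$g_i(x):=x_i\ \ (i\in V),\qquad g_e(x):=x(e)-w(e)\ \ (e\in E^+),$$
$$g_B(x):=w(e_B)-x(e_B)\ \ (B\in\mathcal B,\ |B|>1).$$
Let $\Gamma_0$ consist of those $g_i$ and $g_e$ whose link $h_i$ or $e$ belongs to $H_y$. A *basic matching* is a matching $\bigcup_{B\in\mathcal B}M_{B,i_B}$, with arbitrary nodes $i_B\in B$.

**Proposition 3.1.** *Let $(\mathcal L,x^0,z,y)$ be a certificate for $\eta$. Then $x^0\in X_\eta$, and $x\in X_\eta$ if and only if*
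$$x-x^0\text{ is constant on each }B\in\mathcal B,\qquad g(x)\ge0\ \ (g\in\Gamma),\qquad g(x)=0\ \ (g\in\Gamma_0). \tag{3.1}$$
*For such $x$, obtain $z(x)$ from $z$ by replacing $z_B$ with $g_B(x)$ for each non-trivial $B\in\mathcal B$. Then $(\mathcal L,x,z(x),y)$ is a certificate, its values $s(e)$ for $e\in E\setminus E^+$ do not depend on $x$, and every basic matching $M$ satisfies*
$$w(M)-x(M)=\psi(x)=\sum_B z_B(x)\frac{|B|-1}2. \tag{3.2}$$

*Proof:* The edges of $H_y$ form a simple graph whose only 2-connected subgraphs are cycles. By (C3) and (C5), $y$ satisfies the upper bounds of Theorem 2.1 strictly on this graph, so a slightly larger multiple of $y$ satisfies them too. Hence there is a random matching $M'$ of $H_y$ that contains each edge $e$ with probability $y_e$ and *is empty with positive probability*.

Extend $M'$ to a matching $M$ of $G$ by adding one $M_{B,i}$ for each $B\in\mathcal B$. If $M'$ covers $B$, let $i$ be the end in $B$ of the covering edge. Otherwise choose $i\in B$ independently, with probability proportional to $\eta_i+y_{h_i}$. By (C3), $M$ leaves $i$ uncovered with probability exactly $\eta_i+y_{h_i}$. Therefore every $x\ge0$ satisfies
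$$F_\eta(x)=\mathbb E[w(M)]+\mathbb E\big[\psi(x)-w(M)+x(M)\big]+\sum_i y_{h_i}x_i. \tag{3.3}$$
The last two terms are non-negative. Note that every basic matching is a possible outcome of $M$.

By (C1), no matching has $(w-x^0)$-weight above $\sum_Bz_B(|B|-1)/2$. Every outcome of $M$ attains this bound, because its edges are tight and it has $(|B|-1)/2$ edges inside each blossom $B$. Together with (C2), this shows that the last two terms of (3.3) vanish at $x^0$. So $x^0\in X_\eta$, and (3.2) holds for $x^0$.

Let $x$ satisfy (3.1), with $x-x^0\equiv t_B$ on $B$. Then $g_B(x)=z_B-2t_B$, so $s$ is unchanged inside the blossoms. Thus $(\mathcal L,x,z(x),y)$ is a certificate, and the previous paragraph applies to $x$.

Conversely, let $x\in X_\eta$. By (3.3), $x_i=0$ whenever $y_{h_i}>0$, and every outcome of $M$ maximizes $w-x$. Comparing basic matchings shows that
$$w(M_{B,i})-x(B)+x_i \tag{3.4}$$
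does not depend on $i\in B$. The same is true for $x^0$, so $x-x^0$ is constant on $B$. Each $e\in E^+$ can be added to some basic matching, so $g_e(x)\ge0$. If $y_e>0$, then $e$ can be deleted from some outcome of $M$, so $g_e(x)\le0$. Finally, $e_B$ can be deleted from some basic matching, so $g_B(x)\ge0$. ◇

Next we show how to update a certificate. The dual changes are those of Edmonds [1965]. Fractional solutions with contracted odd cycles are also used, for perfect matchings, by Chandrasekaran, Végh and Vempala [2016]. Here the condition $\eta>0$ simplifies matters: no blossom is shrunk during a search, and the first expansion ends it.

**Lemma 3.1.** *Let $1/\Delta$ be a positive integer, let all entries of $\eta$ be multiples of $\Delta$, and let $\eta_i\ge2\Delta$. Obtain $\eta'$ by lowering $\eta_i$ by $\Delta$. A certificate for $\eta$ can be turned into one for $\eta'$ in time $O(m+n\log n)$.*

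*Proof:* Let $i\in R\in\mathcal B$. We must raise the total $y$-value at $R$ by $\Delta$. By $(*)$, $y$ is a multiple of $\Delta/2$ on cycles and of $\Delta$ elsewhere, and all surpluses are multiples of $\Delta$.

*The search.* Let $T$ be the component of $R$ in $H_y$. If $T$ is not a tree, no search is needed. Otherwise we grow $T$ as a tree rooted at $R$. Call its nodes *outer* or *inner* according as their distance from $R$ is even or odd.

Decrease $x$ at rate 1 on the outer blossoms and increase it at rate 1 on the inner ones. For non-trivial $B$ in $T$, change $z_B$ at rate $+2$ if $B$ is outer and $-2$ if $B$ is inner. This preserves $s$ inside blossoms and on $T$. Continue until one of the following events occurs, possibly at once.

- **(a)** An edge from an outer node to a node outside $T$ is tight. Add to $T$ this edge and the component of $H_y$ containing its other end. If that component is a tree, go on. Otherwise stop.
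- **(b)** An edge between two outer nodes is tight. Add it to $T$ and stop.
- **(c)** A half-edge at an outer node is tight. Add it to $T$ and stop.
- **(d)** A non-trivial inner node $B$ has $z_B=0$. Expand $B$ as described below and stop.

Non-negativity, (C1) and (C2) hold throughout. The search stops, because $x$ decreases on $R$.

In case (d), let $B_1,\dots,B_k$ be the children of $B$ and $C$ its defining cycle. Let $a_j$ be $\eta(B_j)$ plus the values of those links at $B$ that end in $B_j$. The $a_j$ are positive multiples of $\Delta$, and they sum to 1 by (C3). Delete $B$ from $\mathcal L$ and replace it in $T$ by $C$. On $C$, define $y$ as the convex combination, with coefficients $a_j$, of the perfect matchings of the paths $C-B_j$. Then (C3) holds at each $B_j$, each edge of $C$ has value at least $\Delta$, and $\rho(C)=0$.

*The augmentation.* Now $T$ is connected, consists of tight links and contains every component of $H_y$ that it meets. It is a tree with either one half-edge or one further edge closing an odd cycle $C$.

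Follow the path in $T$ from $R$ to $C$, or from $R$ up to and including the half-edge. Change $y$ along it alternately by $+\Delta,-\Delta,\dots$. If there is a cycle, the node at which the path reaches $C$ is left with an error of $\pm\Delta$. Remove this error by changing $y$ alternately by $\pm\Delta/2$ around $C$, with equal signs on the two edges at that node. This establishes (C3) for $\eta'$.

A link that was positive is decreased by at most its value. A link of $T$ that had value 0 was added in an event (a), (b) or (c), so it leaves an outer node in the direction away from $R$. By the alternation, such links are never decreased. In case (b) this also holds on $C$, since both branches of $C$ continue the alternation with half the amount. Thus $y\ge0$, and (C2) and (C4) hold.

It remains to check the surplus of $C$, which changes by $\pm\Delta$.

- If $C$ was a cycle of the original $H_y$, its surplus was at least $\Delta$.
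- In case (b), the new edge had value 0. Each other edge of $C$ meets one of the $(|C|-1)/2$ inner nodes on $C$, and each of these had total value below 1. So the surplus was a positive multiple of $\Delta$.
- In case (d), the path entered the inner node $B$ by an edge that is increased. So the surplus rises from 0 to $\Delta$.

Hence $\rho(C)\ge0$ afterwards. If $C$ belongs to the new $H_y$ and $\rho(C)=0$, we shrink it.

*Running time.* When a blossom joins $T$, record the current time and scan its links. An edge of initial slack $s(e)$, leading out of $T$ from an outer node reached at time $t$, becomes tight at time $t+s(e)$. So the events (a) are handled by a Fibonacci heap, as in Dijkstra's algorithm. The time of an event (b), (c) or (d) is known once the nodes concerned are in $T$, and we keep only the earliest. We update $x$ and $z$ at the end. All other work takes time $O(m)$. ◇

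The event times involve only sums of initial values and at most one halving. So the numbers keep polynomial size over polynomially many applications of the lemma.

From now on a number $\eta\in(0,1]$ stands for the corresponding constant vector. The fractions with denominator at most $n$ divide $[0,1]$ into closed intervals, which we call *cells*. Each cell is longer than $1/n^2$.

**Lemma 3.2.** *Let $\eta$ be interior to a cell $J$, and let $0\neq\eta'\in J$.*

(i) *A certificate for $\eta$ can be turned into one for $\eta'$, with the same $x$, in time $O(m)$.*

(ii) *We have $X_\eta\subseteq X_{\eta'}$. For $x\in X_\eta$, the total $x(V)$ depends only on $J$.*

*Proof:* (i) The condition on a tree component stated after $(*)$ has the form $\alpha+\beta\eta=0$, with integers $\alpha,\beta$ and $|\beta|\le n$. Since $\eta$ is not a fraction with denominator at most $n$, we have $\alpha=\beta=0$. So the formulas $(*)$ solve (C3) for $\eta'$.

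Each number in $(*)$, and each surplus, also has the form $\alpha+\beta\eta$ with integers $\alpha,\beta$ and $|\beta|\le n$. It is positive at $\eta$ and has no zero interior to $J$, so it is non-negative at $\eta'$. It remains to shrink the cycles of the new $H_y$ that have surplus 0.

(ii) A certificate for 1 is given by the singletons, $x\equiv W$ and $y=0$. By Lemma 3.1, certificates exist for all rationals in $(0,1]$. By (i), some $x_J$ lies in $X_\mu$ for all non-zero $\mu\in J$. For $x\in X_\eta$, the affine function $\mu\mapsto F_\mu(x)-F_\mu(x_J)$ is non-negative on $J$ and vanishes at the interior point $\eta$. So it vanishes identically, which proves both claims. ◇

We now combine bisection on $\eta$ with scaling in the manner of Edmonds and Karp [1972].

**Theorem 3.1.** *In time $O(n\log n\,(m+n\log n))$ one can compute $\epsilon_1$, a least core allocation, and a certificate for a number $\eta^*\in(0,1)$ such that the least core equals*
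$$L:=\{x\in X_{\eta^*}\mid x(V)=v^*\}.$$
*By (3.1), this describes the least core by the equation $x(V)=v^*$ and $O(m)$ constraints with at most two variables each.*

*Proof:* It suffices to find a certificate for some $\eta^*\in(0,1)$ and a point $\hat x\in X_{\eta^*}$ with $\hat x(V)=v^*$. Indeed, $F_{\eta^*}-\psi$ is constant on allocations. Lemma 2.1 then shows that $L$ is the least core, and $\epsilon_1=-\psi(\hat x)$ is given by (3.2).

We maintain an interval $[\eta^-,\eta^+]$, initially $[0,1]$, and a certificate for $\eta^+$ whose vector $x^+$ has $x^+(V)>v^*$. Initially $x^+\equiv W$. Once $\eta^->0$, we also keep a certificate for $\eta^-$ with $x^-(V)<v^*$.

In phase $j=1,2,\dots$, put $\Delta=2^{-j}$. Copy the certificate for $\eta^+$ and apply Lemma 3.1 once for each player. This gives a certificate for the midpoint of the interval. If its vector $x$ has $x(V)=v^*$, we are done. Otherwise the midpoint replaces $\eta^+$ or $\eta^-$, according as $x(V)>v^*$ or $x(V)<v^*$.

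Suppose we are not done after $\lceil2\log_2n\rceil$ phases, so that $\eta^+-\eta^-\le1/n^2$.

If $\eta^-=0$, Lemma 3.2 gives $x^+\in X_\mu$ for all small $\mu>0$. Then $(1-\mu)x^+(V)\le F_\mu(0)=v^*$ for all these $\mu$, contradicting $x^+(V)>v^*$. If $\eta^+=1$, the lemma gives $x^-\in X_1$. Then $\psi(x^-)=0$, which implies $x^-(V)\ge v^*$, again a contradiction. So $0<\eta^-<\eta^+<1$.

As $x^-(V)\ne x^+(V)$, the two ends are not interior to a common cell. Thus $[\eta^-,\eta^+]$ contains exactly one fraction $\eta^*$ with denominator at most $n$, which we find by trying all denominators. By Lemma 3.2(ii), both $x^-$ and $x^+$ lie in the convex set $X_{\eta^*}$. A suitable convex combination of them is $\hat x$. At least one end is interior to a cell containing $\eta^*$, and Lemma 3.2(i) supplies the certificate.

In total, Lemma 3.1 has been applied $O(n\log n)$ times. ◇

## 4. The Nucleolus

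Fix the certificate $(\mathcal L,x^0,z,y)$ of Theorem 3.1 and its family $\Gamma$. We use a standard criterion for lexicographic optimality, related to that of Kohlberg [1971].

Consider a finite family of real functions on a set $P$, and a point $x^*\in P$. Given $x\in P$, say that $g$ *changes* if $g(x)\ne g(x^*)$ and *decreases* if $g(x)<g(x^*)$. Call $x^*$ *max-min fair* if for every $x\in P\setminus\{x^*\}$ some function changes, and among the changing functions with least value at $x^*$, at least one decreases.

**Lemma 4.1.** *A max-min fair point is the unique point of $P$ that lexicographically maximizes the nondecreasingly sorted vector of function values.*

*Proof:* Let $x\ne x^*$, and let $\beta$ be the least value at $x$ of a changing function. All changing functions exceed $\beta$ at $x^*$. So the two vectors have the same entries below $\beta$, and $\beta$ occurs more often at $x$. ◇

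**Proposition 4.1.** *If $x^*$ is max-min fair for $\Gamma$ on $L$, then $x^*$ is the nucleolus.*

*Proof:* We show that $x^*$ is max-min fair on $L$ for the excesses. Fix $x\in L\setminus\{x^*\}$. Let $\alpha$ be the least value at $x^*$ of a changing member of $\Gamma$, and let $g\in\Gamma$ be a decreasing member with $g(x^*)=\alpha$.

Let $S$ be a coalition and $M$ a maximum weight matching in $S$. By (3.2) and the definition of $s$, every $x'\in L$ satisfies
$$\begin{aligned}e(S,x')-\epsilon_1={}&\sum_{i\in S\setminus V(M)}g_i(x')+\sum_{e\in M\cap E^+}g_e(x')+\sum_{e\in M\setminus E^+}s(e)\\&+\sum_Bz_B(x')\Big(\frac{|B|-1}2-|M\cap E(B)|\Big).\end{aligned}$$
By Proposition 3.1, the right side is a non-negative constant plus a non-negative integer combination of members of $\Gamma$. If the excess of $S$ changes, some member with positive coefficient changes. Hence $e(S,x^*)\ge\epsilon_1+\alpha$ for every such $S$.

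We now find a coalition that attains this bound and whose excess decreases. Choose a basic matching $M_0$ and define $M$ and $S$ as follows.

- If $g=g_i$, let $M_0$ leave $i$ uncovered. Put $M=M_0$ and $S=V(M)\cup i$.
- If $g=g_e$, let $M_0$ leave both ends of $e$ uncovered. Put $M=M_0\cup e$ and $S=V(M)$.
- If $g=g_B$, let $M_0$ contain $e_B$. Put $M=M_0\setminus e_B$ and $S=V(M)$.

In each case (3.2) gives
$$e(S,x')=\epsilon_1+g(x')-\big(v(S)-w(M)\big)\qquad(x'\in L).$$
So the excess of $S$ decreases, and in particular $S\ne\emptyset,V$. Since $v(S)\ge w(M)$, we also have $e(S,x^*)\le\epsilon_1+\alpha$. Lemma 4.1 completes the proof. ◇

We turn $\Gamma$ into a digraph by duplicating the variables, a device that goes back to Nemhauser and Trotter [1975]. Choose a node $i_B$ in each $B\in\mathcal B$, and put $o_i:=x^0_i-x^0_{i_B}$ for $i\in B$. The points of $L$ have the form $x_i=\xi_B+o_i$ $(i\in B)$. Since (3.4) does not depend on $i$,
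$$o_i=w(M_{B,i_B})-w(M_{B,i}). \tag{4.1}$$

The digraph $D=(U,A)$ has a node $0$ and two nodes $B^+,B^-$ for each $B\in\mathcal B$. Its arcs are as follows.

| function | arcs | length $\ell$ |
|---|---|---|
| $g_i$, where $i\in B$ | $(B^+,0)$ and $(0,B^-)$ | $o_i$ |
| $g_e$, where $e$ joins $B_1$ and $B_2$ | $(B_1^+,B_2^-)$ and $(B_2^+,B_1^-)$ | $o(e)-w(e)$ |
| $g_B$ | $(B^-,B^+)$ | $w(e_B)-o(e_B)$ |

For $g\in\Gamma_0$ we also add the reverse arcs, with negated lengths. There are at most $2n+1$ nodes and $O(m)$ arcs.

The digraph is strongly connected. For non-trivial $B$ it contains the cycle $0,B^-,B^+$. For trivial $B$, some link at $B$ belongs to $H_y$, by (C3) and $\eta^*<1$. The reverse arcs of this link put both $B^+$ and $B^-$ on cycles through $0$.

Put $c_{B^\pm}:=\pm|B|$, $c_0:=0$ and $b:=2(v^*-o(V))$. The positive entries of $c$ sum to $n$. Let
$$\Pi:=\{\pi\mid\ell^\pi\ge0,\ c\cdot\pi=b\}.$$
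To $x\in L$ we assign the potential with $\pi(0)=0$ and $\pi(B^\pm)=\pm\xi_B$. The arcs listed for $g$ then have slack $g(x)$. By (3.1), this identifies $L$ with the set of *symmetric* members of $\Pi$, those with $\pi(B^-)=-\pi(B^+)$ when normalized by $\pi(0)=0$.

**Lemma 4.2.** *If $\pi^*$ is max-min fair on $\Pi$ for the slacks of the arcs, then $\pi^*$ is symmetric and corresponds to the nucleolus.*

*Proof:* Define $\bar\pi(B^\pm):=-\pi(B^\mp)$ and $\bar\pi(0):=\pi(0)=0$. The map $\pi\mapsto\bar\pi$ preserves $c\cdot\pi$ and permutes the slacks. The uniqueness in Lemma 4.1 gives $\bar\pi^*=\pi^*$. The reverse arcs have slack 0 throughout $\Pi$. So the point of $L$ corresponding to $\pi^*$ is max-min fair for $\Gamma$, and Proposition 4.1 applies. ◇

Without the equation $c\cdot\pi=b$, balancing would solve the problem. The reason is the following consequence of the fact that the total slack of a cycle is fixed.

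> $(**)$ If no slack on a cycle decreases under a change of potential, then no slack on it changes.

Compute a balanced potential $\pi^0$ and put $\sigma:=\ell^{\pi^0}$. An arc of least slack lies on a cycle of equal slacks, and $D$ has no negative cycle because $\Pi\ne\emptyset$. So $\sigma\ge0$.

Moreover, $\pi^0$ is max-min fair among all potentials. To see this, take a changing arc $a$ with least $\sigma(a)$, and a cycle through $a$ on which $\sigma\le\sigma(a)$. By $(**)$ some arc of this cycle decreases, and by the choice of $a$ its $\sigma$-value is $\sigma(a)$.

If $c\cdot\pi^0=b$, we have therefore found the nucleolus. Otherwise we take $\pi^0$ as the origin, replacing $\ell$ by $\sigma$ and $b$ by $b-c\cdot\pi^0$. After negating both $c$ and $b$ if necessary, we may assume $b>0$.

For $\lambda\ge0$, define costs $\kappa_\lambda(a):=\max\{\sigma(a)-\lambda,0\}$ and
$$\Phi(\lambda):=\min\{\kappa_\lambda\cdot f\mid f\text{ a }c\text{-flow}\}=\max\{c\cdot\pi\mid\sigma^\pi(a)\ge\min\{\lambda,\sigma(a)\}\ \ (a\in A)\}.$$
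The function $\Phi$ is continuous and nonincreasing. We have $\Phi(0)\ge b$ since $\Pi\neq\emptyset$, and $\Phi(\max\sigma)=0$. So there is a *critical level* $\lambda^*$ with $\Phi(\lambda^*)=b$. The next theorem shows that the equation $c\cdot\pi=b$ needs attention only at this one level.

**Theorem 4.1.** *Given $\lambda^*$, a max-min fair point of $\Pi$ can be computed in time $O(n(m+n\log n))$.*

*Proof:* Compute an optimal flow $f$ and an optimal potential $\pi^1$ for the costs $\kappa_{\lambda^*}$. Let
$$A_0:=\{a\mid\sigma(a)\le\lambda^*\}\cup\{a\mid f_a>0\}.$$
Then $\pi=\pi^1$ satisfies
$$\sigma^\pi(a)=\min\{\lambda^*,\sigma(a)\}\ \ (a\in A_0),\qquad\sigma^\pi(a)\ge\lambda^*\ \ (a\notin A_0). \tag{4.2}$$
For $f_a>0$, the equality is complementary slackness. An arc with $\sigma(a)\le\lambda^*$ lies on a cycle of such arcs, and $\sigma^{\pi^1}\ge\sigma$ on this cycle. So here the equality follows from $(**)$.

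Contract the weakly connected components of $(U,A_0)$ and delete loops. Give the resulting digraph $D'$ the lengths $\sigma^{\pi^1}$, which are all at least $\lambda^*$. Compute a balanced potential $\pi^2$ of $D'$, regard it as a potential on $U$, and put $\pi^*:=\pi^1+\pi^2$.

If $D'$ has arcs, its least slack under $\pi^2$ is the mean length of a cycle, hence at least $\lambda^*$. Arcs inside a contracted set keep their slack. So $\pi^*$ also satisfies (4.2). It is thus feasible and complementary to $f$, whence $c\cdot\pi^*=b$ and $\pi^*\in\Pi$.

Let $\pi\in\Pi\setminus\{\pi^*\}$, and let $a$ be a changing arc whose slack $\alpha$ at $\pi^*$ is least. Suppose that no arc with slack $\alpha$ decreases. Then no arc with slack at most $\alpha$ decreases.

*Case 1: $\alpha<\lambda^*$.* By (4.2), $\sigma(a)=\alpha$. So $a$ lies on a cycle on which $\sigma^{\pi^*}=\sigma\le\alpha$. This contradicts $(**)$.

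*Case 2: $\alpha\ge\lambda^*$.* Now no arc of $A_0$ decreases. By $(**)$, no arc with $\sigma\le\lambda^*$ changes. By (2.1), $\sigma^\pi\cdot f=\sigma\cdot f-b=\sigma^{\pi^*}\cdot f$, so no arc in the support of $f$ changes either. Hence $\pi-\pi^*$ is constant on each contracted set, and $a$ is an arc of $D'$. It lies on a cycle of $D'$ whose slacks at $\pi^*$ are at most $\alpha$. This contradicts $(**)$ in $D'$. ◇

## 5. Finding the Critical Level

It remains to solve $\Phi(\lambda)=b$. One evaluation of $\Phi$ takes $n$ runs of Dijkstra's algorithm. By binary search among $0$ and the numbers $\sigma(a)$, using $O(\log n)$ evaluations, we find consecutive ones $\lambda'<\lambda''$ with $\Phi(\lambda')\ge b>\Phi(\lambda'')$. On $I:=[\lambda',\lambda'']$, the cost $\kappa_\lambda(a)$ equals $\sigma(a)-\lambda$ if $\sigma(a)\ge\lambda''$, and 0 otherwise.

Let $K:=n(2n+1)$, and let $\mathcal F$ be the set of integral $c$-flows with $\sum_af_a\le K$. For any lengths without negative cycles, $\mathcal F$ contains an optimal flow. It also contains the flows produced by $n$ successive shortest path augmentations.

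Each $f\in\mathcal F$ has $\kappa_{\lambda'}\cdot f\ge b>0$. So on $I$ its cost $\kappa_\lambda\cdot f$ is affine in $\lambda$, with an integer slope between $-K$ and $-1$. Consequently
$$\Phi(\lambda)-\Phi(\mu)\ge\mu-\lambda\qquad(\lambda\le\mu\text{ in }I). \tag{5.1}$$
In particular, $\lambda^*$ is unique in $I$. Once we know some $f\in\mathcal F$ that is optimal at $\lambda^*$, we get $\lambda^*$ from the linear equation $\kappa_\lambda\cdot f=b$.

Our first method is a parametric search in the sense of Megiddo [1979].

**Lemma 5.1.** *The level $\lambda^*$ can be computed in time $O(n^2\log n\,(m+n\log n))$.*

*Proof:* Split $c$ into $n$ unit demands, each from one node to another, and route them one at a time. We maintain an integral flow $f$ for the demands routed so far, and an interval $J\subseteq I$ containing $\lambda^*$. For each end of $J$ we keep a potential with non-negative slacks in the residual digraph of $f$. Interpolation gives such a potential for every $\lambda\in J$. So $f$ is optimal throughout $J$, and Dijkstra's algorithm applies at every $\lambda\in J$. Initially $f=0$, $J=I$ and both potentials are zero.

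Let the next demand go from $p$ to $q$. The residual distance from $p$ to $q$ is concave and piecewise linear on $J$. Every path has an integer slope between $-2n$ and $2n$.

We find all pieces, with a path for each, by the method of Eisner and Severance [1976]. Compute shortest paths at both ends of the interval. If their cost functions differ, compute a shortest path at the point where they cross. If this path is no shorter there, the two given paths describe the distance on the interval. Otherwise its slope lies strictly between theirs, and we recurse on both sides. Each recursive split finds a new slope, so $O(n)$ runs of Dijkstra's algorithm suffice.

Binary search with $O(\log n)$ evaluations of $\Phi$ finds a piece containing $\lambda^*$. This piece becomes the new $J$, and we augment $f$ by one unit along its path. The distances from $p$ before the augmentation, taken at the two ends of the piece, are the new potentials.

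After $n$ rounds, each with $O(n\log n)$ runs, $f$ belongs to $\mathcal F$ and is optimal at $\lambda^*$. Every new interval end is a crossing point of two path costs, and the stored potentials are distances at interval ends. So all numbers have polynomial size. ◇

For integer weights it is faster to approximate $\lambda^*$ first. We need to know how much precision suffices.

**Lemma 5.2.** *If $w$ is integral, then $\max\sigma=O(n^2W)$, and there is a positive integer $\omega\le4^n$ such that $\omega\sigma$ and $\omega b$ are integral.*

*Proof:* By (4.1), the original lengths $\ell$ are integers of absolute value $O(nW)$, and the original $b$ is an integer. Since $\sigma\ge0$, each $\sigma(a)$ is at most the length of a cycle through $a$. This proves the first claim.

For the second, it suffices to make all differences of values of $\pi^0$ multiples of $1/\omega$. We maintain a partition of $U$ and an integer $\omega$ for which this holds within each class. Start with singletons and $\omega=1$.

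While there are several classes, let $\alpha$ be the least $\sigma$-value of an arc between different classes. Since $\pi^0$ is balanced, this arc lies on a cycle on which all arcs between classes have value $\alpha$. So the digraph obtained by contracting the classes has a simple cycle of $j\ge2$ arcs of value $\alpha$. Summing along it shows that $j\alpha$ is a multiple of $1/\omega$. We may therefore merge these $j$ classes and replace $\omega$ by $j\omega$.

The number of classes drops by $j-1$, and $j\le2^{j-1}$. So at the end $\omega\le2^{|U|-1}\le4^n$. ◇

We now interleave bisection with cost scaling (*cf.* Goldberg and Tarjan [1990]), so that each step needs only flow problems with small integer costs.

**Lemma 5.3.** *If $w$ is integral, then $\lambda^*$ can be computed in time $(n+\log W)\,m^{1+o(1)}$.*

*Proof:* We maintain an interval $J\subseteq I$ containing $\lambda^*$, with length $\gamma$ and midpoint $\lambda$, and a potential $\pi$ such that
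$$\kappa_\lambda^\pi\ge-\gamma\ \text{ on }A,\qquad\kappa_\lambda^\pi\le\gamma\ \text{ on the support of some }f\in\mathcal F. \tag{5.2}$$
The flow $f$ need not be known. We start with $J=I$ and an optimal potential at its midpoint.

*One round.* Put $u:=\gamma/(4K)$ and
$$d(a):=\min\big\{\lceil\kappa_\lambda^\pi(a)/u\rceil,\ 9K^2\big\}.$$
These are integers between $-4K$ and $9K^2$, so each is found with $O(\log n)$ comparisons. Call $a$ *long* if $d(a)=9K^2$.

There is no negative cycle for $d$. A cycle without long arcs has non-negative length because $\kappa_\lambda\ge0$, and any other cycle has length at least $9K^2-4K^2$.

Let $f'\in\mathcal F$ be optimal for $d$. By (5.2), $d\cdot f'\le d\cdot f\le4K^2$. A flow in $\mathcal F$ using a long arc costs at least $5K^2$, so $f'$ uses none.

Compute an optimal potential $\pi'$ for $d$, as explained below, and put $\tilde\pi:=\pi+u\pi'$. Then
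$$\kappa_\lambda^{\tilde\pi}=(\kappa_\lambda^\pi-ud)+u\,d^{\pi'}.$$
This is at least $-u$ on all arcs, and at most 0 on the support of $f'$. Applying (2.1) to $f'$ and to a flow in $\mathcal F$ that is optimal at $\lambda$ gives
$$c\cdot\tilde\pi-\gamma/4\le\Phi(\lambda)\le c\cdot\tilde\pi.$$

If $c\cdot\tilde\pi\le b$, then $\lambda^*\le\lambda$, and we discard the last quarter of $J$. Otherwise $\Phi(\lambda)>b-\gamma/4$. Then $\lambda^*\ge\lambda-\gamma/4$ by (5.1), and we discard the first quarter. The midpoint moves by $\gamma/8$, so each cost changes by at most $\gamma/8$. As $u+\gamma/8\le3\gamma/4$, condition (5.2) holds for the new interval with $\tilde\pi$ and $f'$.

*Computing $\pi'$.* Apply Theorem 2.3 with costs $d$ and capacity $n$ on every arc. The capacities do not change the optimum value, so we obtain an optimal uncapacitated flow. The distances from node $0$ in its uncapacitated residual digraph form an optimal potential.

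To find these distances, apply Theorem 2.3 to the residual digraph, with capacities $2n$, sending one unit from $0$ to every other node. The support of an optimal flow consists of arcs on shortest paths from $0$, and it reaches every node. A graph search in the support therefore yields the distances. Thus a round takes time $m^{1+o(1)}$.

*Termination.* By Lemma 5.2, after $O(n+\log W)$ rounds we have $\gamma<4^{-n}K^{-2}$. Using successive shortest paths, compute a flow $f\in\mathcal F$ that is optimal at the left end of $J$. We claim that $f$ is optimal at $\lambda^*$.

Suppose not, and let $f^*\in\mathcal F$ be optimal at $\lambda^*$. The cost functions of $f$ and $f^*$ cross at some $\mu\in J$ with $\mu<\lambda^*$. The equations $\kappa_\mu\cdot f=\kappa_\mu\cdot f^*$ and $\kappa_{\lambda^*}\cdot f^*=b$ show that $\omega\mu$ and $\omega\lambda^*$ are fractions with denominators at most $K$. Hence $\lambda^*-\mu\ge1/(\omega K^2)>\gamma$, a contradiction.

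So $f$ determines $\lambda^*$. The $O(\log n)$ exact evaluations of $\Phi$ fit within the stated time. ◇

Theorem 3.1, Lemma 4.2 and Theorem 4.1, together with Lemmas 5.1 and 5.3, give the main result.

**Corollary 5.1.** *Consider a matching game on a graph with $n\ge3$ nodes, at most $m$ edges ($m\ge n$) and positive rational edge weights.*

(i) *If the weights are integers bounded by $W$, the nucleolus can be computed exactly with $(n+\log W)\,m^{1+o(1)}$ arithmetic operations. For unit weights the bound is $nm^{1+o(1)}$.*

(ii) *In general, the nucleolus can be computed by a combinatorial, strongly polynomial algorithm with $O(n^2\log n\,(m+n\log n))$ arithmetic operations.*
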